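\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Exam}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\law}{\overset{\text{law}}{\longrightarrow}}
\DeclareMathOperator{\diag}{diag}

\title{Fluctuations of simple eigenvalues of a polynomial in Haar unitary and finite rank matrices: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a polynomial without constant term in matrices $A_iU^*$ and $UB_j$, where $U$ is a large Haar unitary and $A_i,B_j$ are fixed matrices padded with zeros. Collins, Fujie, Hasebe, Leid and Sakuma proved that if the limits of its nontrivial eigenvalues are distinct, then each of these eigenvalues is eventually constant or fluctuates like a homogeneous polynomial in Gaussian variables. We prove this by evaluating the characteristic polynomial at the limiting eigenvalue, with no perturbation series and no implicit function theorem. For each simple limit, a single determinant gives the order and the law of the fluctuation.
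\end{abstract}

\section{Introduction}

Isolated eigenvalues of large random matrices are often produced by an ingredient of finite rank. Well-known instances are the spiked covariance model \cite{Joh} and its phase transition \cite{BBP}. For polynomials in several matrices, Collins, Hasebe and Sakuma \cite{CHS} described the limits of discrete eigenvalues by cyclic monotone independence, and Collins, Leid and Sakuma \cite{CLS} realized this independence by deterministic matrices.

Fluctuations were then determined by Collins, Fujie, Hasebe, Leid and Sakuma \cite{CFHLS} for the model
\begin{equation}\label{eq:model}
T_N=P(A_1U^*,\dots,A_kU^*,UB_1,\dots,UB_\ell).
\end{equation}
Here $P$ is a complex noncommutative polynomial without constant term, $U=U^{(N)}=(u_{ij})$ is an $N\times N$ Haar unitary, and
\[
A_i=\hA_i\oplus0_{N-r},\qquad B_j=\hB_j\oplus0_{N-r},
\]
with $r$ and $\hA_i,\hB_j\in M_r(\C)$ fixed and $N\ge2r$. The $U^{(N)}$ are defined on one probability space, with arbitrary dependence between different $N$. Sakuma and Valeau \cite{SV} have since applied these results, together with an orthogonal version for the sum model, to sample covariance matrices. Our purpose is to give a simpler proof of the main theorems of \cite{CFHLS}.

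The idea is as follows. As in \cite{CFHLS}, the problem reduces to a matrix $M(\hU)$ of size $2r$, which depends polynomially on the small corner $\hU=(u_{ij})_{i,j\in[r]}$ and its adjoint. Suppose that its eigenvalues $\mu_j^{(N)}$ tend to $\mu_j$, and that $\mu_i$ is simple. In the identity
\begin{equation}\label{eq:idea}
\det\bigl(M(\hU)-\mu_i\bigr)=(\mu_i^{(N)}-\mu_i)\prod_{j\ne i}(\mu_j^{(N)}-\mu_i),
\end{equation}
the product over $j\neq i$ tends to a nonzero constant. Thus $\mu_i^{(N)}-\mu_i$ fluctuates like the left-hand side, which is an explicit polynomial in asymptotically Gaussian variables. There is no need to solve the characteristic equation.

To state the results, put for $X\in M_r(\C)$
\[
a_i(X)=\begin{pmatrix}\hA_iX^*&\hA_i\\0&0\end{pmatrix},\qquad
b_j(X)=\begin{pmatrix}0&0\\ \hB_j&\hB_jX\end{pmatrix},
\]
\[
M(X)=P\bigl(a_1(X),\dots,a_k(X),b_1(X),\dots,b_\ell(X)\bigr),
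\]
and let $\mu_1,\dots,\mu_{2r}$ be the eigenvalues of $M(0)$, with algebraic multiplicity.

\begin{Thm}\label{thm:limit}
We have $\det(z-T_N)=z^{N-2r}\det(z-M(\hU))$. So the spectrum of $T_N$ consists of $N-2r$ \emph{trivial} zeros and the $2r$ eigenvalues of $M(\hU)$, called \emph{nontrivial}. The latter can be labeled as random variables $\mu_1^{(N)},\dots,\mu_{2r}^{(N)}$ such that $\mu_i^{(N)}\to\mu_i$ a.s.\ for each $i$.
\end{Thm}

Fix any such labeling. By a \emph{polynomial in $X$} we mean a polynomial with complex coefficients in the real and imaginary parts of the entries of $X$. When $\mu_i$ is a simple eigenvalue of $M(0)$, define the polynomial
\begin{equation}\label{eq:f}
f_i(X)=\frac{\det(M(X)-\mu_i)}{\prod_{j\ne i}(\mu_j-\mu_i)}.
\end{equation}
If $f_i\ne0$, let $h_i$ be its nonzero homogeneous part of lowest degree. Let $Z=(z_{ij})$ be a matrix of the same size as $\hU$ with independent standard complex Gaussian entries, $\mathbb E|z_{ij}|^2=1$.

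\begin{Thm}\label{thm:main}
For each $i$ such that $\mu_i$ is a simple eigenvalue of $M(0)$, set
\[
\kappa_i=\sup\bigl\{\kappa\in\R \bigm| N^{\kappa/2}(\mu_i^{(N)}-\mu_i)\text{ converges in law in }\C\bigr\},
\]
and let $I$ be the set of these $i$ for which $f_i\neq0$.
\begin{enumerate}[label=(\roman*)]
\item If $f_i=0$, then $\mu_i$ is a nontrivial eigenvalue of $T_N$ for every $N$, and a.s.\ $\mu_i^{(N)}=\mu_i$ for all large $N$. In particular $N^{\kappa/2}(\mu_i^{(N)}-\mu_i)\to0$ a.s.\ for every $\kappa$, and $\kappa_i=\infty$.
\item If $i\in I$, then $\kappa_i=\deg h_i$, an integer between $1$ and $2r\deg P$. Moreover,
\[
\bigl(N^{\kappa_i/2}(\mu_i^{(N)}-\mu_i)\bigr)_{i\in I}\law\bigl(h_i(Z)\bigr)_{i\in I}.
\]
\end{enumerate}
\end{Thm}

The real and imaginary parts of the entries of $\sqrt2Z$ form a standard Gaussian vector in $\R^{2r^2}$, and $h_i(Z)$ is a nonzero homogeneous polynomial of degree $\kappa_i$ in this vector. Hence Theorems \ref{thm:limit} and \ref{thm:main} contain \cite[Theorems 1.1 and 1.2]{CFHLS}, the second of which assumes that all the $\mu_j$ are simple. Formula \eqref{eq:f}, the bound on $\kappa_i$ and the finite test for $\kappa_i=\infty$ are by-products of the proof.

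The same identity reduces the third main theorem of \cite{CFHLS} to a $2\times2$ determinant. For a noncommutative polynomial $P(x,y)$ without constant term, write $P=\sum_{n\ge1}(P_n+Q_n)$. Here $P_n$ collects the terms that begin with $x$ and are alternating products of $n$ positive powers of $x$ and $y$, and $Q_n$ collects those that begin with $y$. For instance, $x^2yx^3$ belongs to $P_3$, while $P_1(x)=P(x,0)$ and $Q_1(y)=P(0,y)$.

\begin{Thm}\label{thm:conj}
Let $P(x,y)$ be as above, let $N\ge r+s$, and let
\[
A=\diag(\alpha_1,\dots,\alpha_r,0,\dots,0),\qquad B=\diag(\beta_1,\dots,\beta_s,0,\dots,0)
\]
with fixed $\alpha_i,\beta_j\in\C$. Apart from $N-r-s$ zeros, the eigenvalues of $P(A,UBU^*)$ converge a.s.\ to $P_1(\alpha_i)$, $i\in[r]$, and $Q_1(\beta_j)$, $j\in[s]$. If these $r+s$ limits are distinct, then a.s.\ for large $N$ the corresponding eigenvalues are
\[
P_1(\alpha_i)+\sum_{j\in[s]}p_{ij}|u_{ij}|^2+O(\|\hU\|^4),\qquad
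Q_1(\beta_j)+\sum_{i\in[r]}q_{ij}|u_{ij}|^2+O(\|\hU\|^4).
\]
Here $\hU$ is the $r\times s$ corner of $U$, the implied constants are deterministic, and
\[
p_{ij}=P_2+P_3+\frac{(P_1+P_2)(Q_1+Q_2)}{P_1-Q_1},\qquad
q_{ij}=Q_2+Q_3-\frac{(P_1+P_2)(Q_1+Q_2)}{P_1-Q_1},
\]
with all $P_n,Q_n$ evaluated at $(\alpha_i,\beta_j)$. The remainders multiplied by $N^{3/2}$ tend to $0$ in probability, and the $N|u_{ij}|^2$ converge jointly in law to independent standard exponential variables.
\end{Thm}

\begin{Rem}
The matrix $M(\hU)$ and the constants $p_{ij},q_{ij}$ are due to \cite{CFHLS}. The proof given there, which is the only earlier proof of the general theorem known to us, obtains $M(\hU)$ from a random basis of $\C^N$, justified by the density of a truncated Haar unitary. It then diagonalizes $M(0)$, expands the eigenvalues by the holomorphic implicit function theorem in several variables, and regroups the resulting infinite series to find its first nonzero term. None of these steps is needed below.

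Our ingredients are classical. Identity \eqref{eq:idea} underlies Weierstrass's root-finding method (see \cite{RSS}). Reading the leading term of a root from the leading terms of the coefficients is the principle of the Newton polygon (see \cite[Section 3]{ABG}), and the passage from $f_i$ to $h_i$ is the delta method for a polynomial. Rescaled characteristic polynomials are used in \cite[Section 4]{CFHLS} for examples of $A+UBU^*$ with multiplicities. The phase symmetry in our proof of Theorem \ref{thm:conj} appears in \cite[Section 1.3]{SV}, where it explains the absence of a linear term in the sum model.
\end{Rem}

Section \ref{sec:tools} recalls two standard lemmas. Section \ref{sec:simple} contains the proofs of the three theorems and some examples. Section \ref{sec:multiple} records what the argument gives at a multiple eigenvalue.

\section{Technical tools}\label{sec:tools}

Let $E_r$ be the matrix formed by the first $r$ columns of $1_N$, so that $\hU=E_r^*UE_r$. Norms are operator norms. The first lemma is well known; see \cite{MT} for the Gaussian limit. We include a proof for completeness.

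\begin{Lem}\label{lem:corner}
As $N\to\infty$, we have $\sqrt N\hU\law Z$ and $\hU\to0$ a.s.
\end{Lem}

\begin{proof}
Let $G_N$ consist of the first $N$ rows of an infinite array of independent standard complex Gaussians with $r$ columns, and take $Z=G_r$. The matrix $G_N(G_N^*G_N)^{-1/2}$ has orthonormal columns, and its law is invariant under left multiplication by unitaries. Multiplying it by an independent Haar unitary shows that it has the law of $UE_r$. So $\sqrt N\hU$ has the law of $Z(G_N^*G_N/N)^{-1/2}$, which tends to $Z$ by the law of large numbers.

By the case $r=1$, each $|u_{ij}|^2$ has the law of $\eta_1/(\eta_1+\dots+\eta_N)$, with $\eta_n$ independent standard exponentials. For $0<t<1$ this gives
\[
\mathbb P(|u_{ij}|^2>t)=\mathbb E\exp\Bigl(-\frac{t}{1-t}(\eta_2+\dots+\eta_N)\Bigr)=(1-t)^{N-1},
\]
and the Borel--Cantelli lemma applies.
\end{proof}

The lemma also holds for rectangular corners, since they are submatrices of square ones.

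\begin{Lem}\label{lem:swap}
Let $W$ be an $N\times n$ matrix and $C_1,\dots,C_m$ be $n\times N$ matrices, $n\le N$. If $P$ has no constant term, then
\[
\det\bigl(z-P(WC_1,\dots,WC_m)\bigr)=z^{N-n}\det\bigl(z-P(C_1W,\dots,C_mW)\bigr).
\]
\end{Lem}

\begin{proof}
Replace each monomial $x_{i_1}x_{i_2}\cdots x_{i_p}$ of $P$ by $C_{i_1}WC_{i_2}\cdots WC_{i_p}$, and call the resulting matrix $D$. The two values of $P$ are $WD$ and $DW$. The claim is therefore Sylvester's identity $\det(z-WD)=z^{N-n}\det(z-DW)$ \cite[Theorem 1.3.22]{HJ}.
\end{proof}

We use Slutsky's lemma in the following form \cite[Sections 2 and 3]{Bil}. If $X_N\law X$ and $Y_N\to c$ in probability are random vectors, with $c$ constant, and if $F$ is measurable and continuous at every point $(x,c)$, then $F(X_N,Y_N)\law F(X,c)$.

\section{Simple eigenvalues: a finite algorithm and examples}\label{sec:simple}

\subsection{Proofs of Theorems \ref{thm:limit} and \ref{thm:main}}

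\begin{proof}[Proof of Theorem \ref{thm:limit}]
With the $N\times2r$ matrix $W=(E_r,\ UE_r)$ we have
\[
A_iU^*=W\begin{pmatrix}\hA_iE_r^*U^*\\0\end{pmatrix},\qquad
UB_j=W\begin{pmatrix}0\\ \hB_jE_r^*\end{pmatrix}.
\]
The same products in the opposite order are $a_i(\hU)$ and $b_j(\hU)$. Lemma \ref{lem:swap} gives the determinant formula.

By Lemma \ref{lem:corner}, $M(\hU)\to M(0)$ a.s. On this event the lists of eigenvalues of $M(\hU)$ are bounded. Each limit point $(\lambda_j)$ of these lists satisfies $\prod_j(z-\lambda_j)=\det(z-M(0))$, so it is a permutation of $(\mu_j)$. Hence the ordering nearest to $(\mu_j)$ in $\C^{2r}$, with ties broken lexicographically, converges to $(\mu_j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A determinant is the product of the eigenvalues, so
\begin{equation}\label{eq:key}
f_i(\hU)=(\mu_i^{(N)}-\mu_i)\,\rho_i^{(N)},\qquad
\rho_i^{(N)}:=\prod_{j\ne i}\frac{\mu_j^{(N)}-\mu_i}{\mu_j-\mu_i}.
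\end{equation}
By Theorem \ref{thm:limit}, $\rho_i^{(N)}\to1$ a.s.

(i) If $f_i=0$, then $\mu_i$ is an eigenvalue of $M(X)$ for every $X$. By \eqref{eq:key}, $\mu_i^{(N)}=\mu_i$ as soon as $\rho_i^{(N)}\ne0$.

(ii) For $i\in I$, let $f_{i,n}$ be the homogeneous part of $f_i$ of degree $n$, and put $d_i=\deg h_i$. Since $f_i(0)=0$ and the entries of $M(X)$ have degree at most $\deg P$, we have $1\le d_i\le2r\deg P$. With probability tending to one, all the $\rho_i^{(N)}$ are nonzero, and then \eqref{eq:key} reads
\[
N^{d_i/2}(\mu_i^{(N)}-\mu_i)=\frac1{\rho_i^{(N)}}\Bigl(h_i(\sqrt N\hU)+\sum_{n>d_i}N^{-(n-d_i)/2}f_{i,n}(\sqrt N\hU)\Bigr).
\]
The sum is finite. By Lemma \ref{lem:corner} and Slutsky's lemma, these variables converge in law to $h_i(Z)$, jointly in $i\in I$.

If $N^{\kappa/2}(\mu_i^{(N)}-\mu_i)$ converged in law for some $\kappa>d_i$, the limit $h_i(Z)$ would vanish a.s. This is impossible, because $h_i$ is a nonzero continuous function and $Z$ has full support. Thus $\kappa_i=d_i$.
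\end{proof}

\begin{Rem}
In case (i) one may give the eigenvalue $\mu_i$ the label $i$ for every $N$. Almost surely this changes the labeling for only finitely many $N$, and then $\mu_i^{(N)}=\mu_i$ holds identically for all $N\ge2r$.
\end{Rem}

\begin{Exam}
Every exponent in $\N\cup\{\infty\}$ occurs. Take $r=k=\ell=1$, $\hA_1=\hB_1=1$ and $P(x,y)=xy+x^d$ with $d\ge1$. Then $M(X)$ is triangular with diagonal $(1+\overline X^{\,d},0)$. For $\mu_1=1$ and $\mu_2=0$ we get $f_1=\overline X^{\,d}$ and $f_2=0$, so $\kappa_1=d$ and $\kappa_2=\infty$.
\end{Exam}

\subsection{The model $UA+AU^*$}

We recover the limit law of \cite[Section 3.2]{CFHLS}.

\begin{Prop}
Let $A=\diag(\alpha_1,\dots,\alpha_r,0,\dots,0)$, where the $2r$ numbers $\pm\alpha_i$ are distinct. These numbers are the limits of the nontrivial eigenvalues of $UA+AU^*$. The deviations from $\alpha_i$ and from $-\alpha_i$, multiplied by $\sqrt N$, both converge in law to $\alpha_i\Re z_{ii}$, and the convergence of all $2r$ deviations is joint.
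\end{Prop}

\begin{proof}
Here $M(X)=\left(\begin{smallmatrix}\hA X^*&\hA\\ \hA&\hA X\end{smallmatrix}\right)$. For a diagonal unitary $D$, replacing $X$ by $DXD^*$ conjugates $M(X)$ by $D\oplus D$. So the part of $\det(M(X)-z)$ of degree one in $X$ involves only diagonal entries of $X$. For diagonal $X$,
\[
\det(M(X)-z)=\prod_{j\in[r]}\bigl(z^2-\alpha_j^2-2z\alpha_j\Re x_{jj}+\alpha_j^2|x_{jj}|^2\bigr).
\]
Taking $X=0$ gives the limits. At $z=\pm\alpha_i$ the denominator in \eqref{eq:f} is $-2z\prod_{j\ne i}(z^2-\alpha_j^2)$, so the lowest part of the quotient is $\alpha_i\Re x_{ii}$. Now apply Theorem \ref{thm:main}.
\end{proof}

\subsection{The model $P(A,UBU^*)$ and the proof of Theorem \ref{thm:conj}}\label{sec:conj}

\begin{proof}[Proof of Theorem \ref{thm:conj}]
Let $\hA=\diag(\alpha_1,\dots,\alpha_r)$, $\hB=\diag(\beta_1,\dots,\beta_s)$ and $W=(E_r,\ UE_s)$. Then $A=W\binom{\hA E_r^*}{0}$ and $UBU^*=W\binom{0}{\hB E_s^*U^*}$. The proof of Theorem \ref{thm:limit} therefore applies, with $r+s$ in place of $2r$ and with
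\begin{equation}\label{eq:M2}
M(X)=P\left(\begin{pmatrix}\hA&\hA X\\0&0\end{pmatrix},\begin{pmatrix}0&0\\ \hB X^*&\hB\end{pmatrix}\right),\qquad X\in\C^{r\times s}.
\end{equation}
Since $M(0)=P_1(\hA)\oplus Q_1(\hB)$, the limits are $\mu_i=P_1(\alpha_i)$ and $\mu_{r+j}=Q_1(\beta_j)$. Assume that they are distinct, and define $f_m$ for $m\in[r+s]$ by \eqref{eq:f}. Then \eqref{eq:key} holds as before.

For diagonal unitaries $D_1,D_2$, replacing $X$ by $D_1XD_2^*$ conjugates $M(X)$ by $D_1\oplus D_2$, and so preserves $f_m$. Write $f_m$ in the variables $x_{ij},\overline{x_{ij}}$. Each monomial that occurs must then take equally many conjugated and unconjugated factors from each row and from each column. As $f_m(0)=0$, there are constants $c_{m,ij}$ with
\[
f_m(X)=\sum_{i,j}c_{m,ij}|x_{ij}|^2+O(\|X\|^4),\qquad\|X\|\le1.
\]
Almost surely, $|\rho_m^{(N)}|\ge1/2$ for all $m$ and all large $N$. For such $N$, \eqref{eq:key} gives $\mu_m^{(N)}-\mu_m=O(\|\hU\|^2)$ for all $m$. Hence $\rho_m^{(N)}=1+O(\|\hU\|^2)$, and a second use of \eqref{eq:key} gives
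\[
\mu_m^{(N)}-\mu_m=f_m(\hU)+O(\|\hU\|^4)=\sum_{i,j}c_{m,ij}|u_{ij}|^2+O(\|\hU\|^4).
\]

To find $c_{m,ij}$, let $x_{ij}=t\in\R$ be the only nonzero entry of $X$. Then $M(X)$ is the direct sum of the scalars $\mu_m$, $m\notin\{i,r+j\}$, and the $2\times2$ block $L=P(\alpha_ie,\beta_jg)$, where
\[
e=\begin{pmatrix}1&t\\0&0\end{pmatrix},\qquad g=\begin{pmatrix}0&0\\t&1\end{pmatrix}.
\]
These are idempotents with $ege=t^2e$, $geg=t^2g$ and $eg,ge=O(t)$. Evaluating $P_n,Q_n$ at $(\alpha_i,\beta_j)$, we obtain
\begin{align*}
L&=P_1e+Q_1g+P_2eg+Q_2ge+t^2(P_3e+Q_3g)+O(t^3)\\
&=\begin{pmatrix}P_1+(P_2+P_3)t^2&(P_1+P_2)t\\(Q_1+Q_2)t&Q_1+(Q_2+Q_3)t^2\end{pmatrix}+O(t^3).
\end{align*}
Thus $f_m(X)=0$ for $m\notin\{i,r+j\}$, while
\[
f_i(X)=\frac{\det(L-P_1)}{Q_1-P_1}=p_{ij}t^2+O(t^3),\qquad
f_{r+j}(X)=\frac{\det(L-Q_1)}{P_1-Q_1}=q_{ij}t^2+O(t^3).
\]
This proves the expansions. Finally, Lemma \ref{lem:corner} shows that $N^{3/2}\|\hU\|^4=N^{-1/2}\|\sqrt N\hU\|^4\to0$ in probability and that $(N|u_{ij}|^2)_{i,j}\law(|z_{ij}|^2)_{i,j}$. The $|z_{ij}|^2$ are independent standard exponentials.
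\end{proof}

\section{Eigenvalues with multiplicities: a product formula}\label{sec:multiple}

At a multiple limit, the individual fluctuations can have different orders and need not be polynomials in $Z$ \cite[Section 4]{CFHLS}. Our argument does not separate them, but it does apply to their product.

\begin{Prop}
For the model \eqref{eq:model}, or for $P(A,UBU^*)$ with $M$ as in \eqref{eq:M2}, let $\mu$ be an eigenvalue of $M(0)$ and $J=\{j\mid\mu_j=\mu\}$. Suppose that
\[
f(X)=\frac{\det(M(X)-\mu)}{\prod_{j\notin J}(\mu_j-\mu)}
\]
is not the zero polynomial, and let $h$ be its lowest nonzero homogeneous part, of degree $d$. Then
\[
N^{d/2}\prod_{j\in J}(\mu_j^{(N)}-\mu)\law h(Z).
\]
\end{Prop}

\begin{proof}
We have $f(\hU)=\rho^{(N)}\prod_{j\in J}(\mu_j^{(N)}-\mu)$, where $\rho^{(N)}=\prod_{j\notin J}\frac{\mu_j^{(N)}-\mu}{\mu_j-\mu}\to1$ a.s. Split $f$ into homogeneous parts and apply Lemma \ref{lem:corner} and Slutsky's lemma, as in the proof of Theorem \ref{thm:main}.
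\end{proof}

\begin{Exam}
Consider $A+UBU^*$ with $\hA=\diag(\alpha,\alpha)$ and $\hB=\diag(\alpha,\beta)$, where $\alpha,\beta$ are distinct nonzero reals. The limit $\alpha$ is triple. The upper left $2\times2$ block of $M(X)-\alpha$ vanishes, so
\[
f(X)=\frac{\alpha^3\beta}{\beta-\alpha}\,|\det X|^2 .
\]
Hence $N^2$ times the product of the three deviations converges in law to $f(Z)$. This agrees with \cite[Example 4.4]{CFHLS}, where the deviations have orders $N^{-1/2}$, $N^{-1}$, $N^{-1/2}$ and none of their three limits is a polynomial in $Z$.
\end{Exam}

\end{document}
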